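# Learning and Communications Co-Design with Few Feature Lengths: Worst-Case Rates for Bounded Inference Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a remote predictor depends on the Age of Information (AoI) and on the length of its latest feature. For a single source, optimal schedulers are known when the feature length is fixed and when it may range over all $B$ values. We bound the loss from using only $k$ lengths, for errors normalized to $[0,1]$ and i.i.d. transmission times of finite mean. One length always achieves half of the optimal error reduction, and this factor is sharp. For deterministic transmission times, the worst-case loss is $\Theta(1/k)$. For random times that increase stochastically with the length, it is $\Theta(1/\sqrt k)$ if the error is non-decreasing in the AoI. Without that monotonicity, it is $\Theta(\min\{1,(\ln K)/k\})$, where $K\ge C_0k^4$ bounds the ratio of the mean transmission times and $C_0$ is an absolute constant. For finite error tables and bounded, stochastically increasing transmission times, a policy within any fixed additive error of the optimum can be computed in nearly linear time.

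## I. Introduction

In remote inference, a receiver predicts a time-varying target from features sent by a sensor. A longer feature is more informative, but it takes longer to arrive. Shisher, Ji, Hou, and Sun [1] optimized this trade-off jointly with the sending times and the buffer positions.

Their Theorem 1 gives a closed-form policy that is optimal among policies with a fixed length. Their Theorem 2 treats time-variant lengths through a Bellman equation over all AoI values. The first policy needs one trained predictor, whereas the second may need $B$. The two performed almost equally well in the experiments of [1], but the only relation proved there is that the second is no worse.

This paper quantifies the range between the two theorems. All errors are bounded and normalized to $[0,1]$, and every guarantee is measured against all causal, signal-agnostic policies. The contributions are as follows.

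- For arbitrary i.i.d. transmission times of finite mean, the best fixed length achieves at least half of the optimal error reduction (Theorem 2(a)).

- Suppose that transmission times increase stochastically with the length, and let $\kappa$ be the ratio of the largest mean to the smallest. Then $k$ lengths lose at most $\kappa^{1/k}-1$. If the error is also non-decreasing in the AoI, they lose at most $5/(2\sqrt k)$, whatever $B$ and $\kappa$ are. For deterministic times, they lose at most $1/(k+1)$, with no monotonicity assumption (Theorem 2(b)–(d)).

- The factor one half is sharp, and the three rates are optimal up to constants. The lower bound involving $\kappa$ requires its permitted range to be at least of order $k^4$ (Theorem 3). In particular, under random delay, non-monotonic aging rules out any vanishing bound that depends on $k$ alone.

- For finite tables and bounded, stochastically increasing transmission times, an $\varepsilon$-optimal policy can be computed in time nearly linear in the table size and polynomial in $1/\varepsilon$ (Theorem 4).

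### A. Related Works

Selection from a buffer and threshold scheduling for non-monotonic errors were developed in [2], [3]. Feature length selection was added in [1], which is the closest work. Arı, Shisher, Sun, and Uysal [4] extended both theorems of [1] to Markovian two-way delay. They also obtain a closed form for one length and a simplified Bellman equation for unrestricted lengths. Corollary 1 carries one of our bounds to their model.

Fixed and adaptive blocklengths have been compared in other AoI models. Wegener and Jorswieck [5] give conditions under which a constant schedule is optimal without feedback. Sudarsanan, Vineeth, and Murthy [6] study fixed transmission times in an age–power trade-off. We know of no earlier worst-case rates for $k$ feature lengths.

Our proofs use three standard ideas: linear programming for semi-Markov decision processes [7], action quantization [8], and the shifting technique [9]. The quantization results in [8] rely on continuity in the action. Here, adjacent lengths may have unrelated error functions, so the retained lengths must be chosen by optimization.

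## II. System Model and Scheduling Policy

### A. System Model

We use the single-source model of [1]. The buffer holds $B$ samples. Feature $i$ has length $l_i\in\{1,\ldots,B\}$ and position $b_i\in\{0,\ldots,B-l_i\}$. It is sent in slot $S_i$ and delivered in slot $D_i=S_i+T_i(l_i)\le S_{i+1}$, and the delivery is acknowledged immediately.

Given its length $l$, a transmission time is independent of the past and is distributed as a positive integer variable $T(l)$ with mean $m_l<\infty$. We call the transmission times **ordered** if
$$T(1)\le_{\rm st}\cdots\le_{\rm st}T(B),$$
and in that case write $\kappa=m_B/m_1$.

### B. Inference Error

For $D_i\le t<D_{i+1}$, the AoI is $\Delta(t)=t-S_i+b_i$ and the length in use is $d(t)=l_i$. The error in slot $t$ is $p(\Delta(t),d(t))$. We assume that $p$ is bounded and rescale it to take values in $[0,1]$. Additive losses are therefore fractions of the range of the error. We call $p$ **AoI-monotonic** if $p(\cdot,l)$ is non-decreasing for every $l$.

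### C. Scheduling with a Limited Number of Feature Lengths

Policies are causal and signal-agnostic, may be randomized, and have finite sending times. For a nonempty set $\mathcal L$ of lengths, let $\Pi_{\mathcal L}$ contain the policies with $l_i\in\mathcal L$ for all $i\ge1$. Define
$$
\bar p(\mathcal L)=\inf_{\pi\in\Pi_{\mathcal L}}\limsup_{n\to\infty}\frac1n\,\mathbb E_\pi\sum_{t=0}^{n-1}p(\Delta(t),d(t)),
\qquad
\bar p_k=\min_{|\mathcal L|\le k}\bar p(\mathcal L).
$$
Theorems 1 and 2 of [1] concern $\bar p_1=\bar p_{\rm inv}$ and $\bar p_B=\bar p_{\rm opt}$, respectively.

## III. Preliminaries: Prices and Flows

### A. Two Descriptions of the Optimal Error

For $\beta\in[0,1]$ and a price vector $u\in\mathbb R^{\mathcal L}$, define
$$
V(\delta,d)=\inf_{z\in\{0,1,\ldots\},\ l\in\mathcal L}\Big\{\mathbb E\sum_{t=0}^{z+T(l)-1}\big(p(\delta+t,d)-\beta\big)+u_l\Big\}, \tag{1}
$$
$$
(\mathcal T_\beta u)_l=\min_{0\le b\le B-l}\mathbb E\,V(T(l)+b,l). \tag{2}
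$$

**Definition 1.** A *rule* $\rho$ of *type* $l$ consists of a position $b$ and a possibly randomized map from the delivery age $\Delta=T(l)+b$ to a waiting time $Z$ of finite mean and a *successor* length $L$. Its *holding time* is $H=Z+T'(L)$, where $T'(L)$ is a fresh transmission time. Its cost, duration, and transition law are
$$
c_\rho=\mathbb E\sum_{t=0}^{H-1}p(\Delta+t,l),\qquad \tau_\rho=\mathbb EH,\qquad q_\rho(l')=\mathbb P(L=l').
$$
A *flow* $x$ assigns nonnegative weights to finitely many rules. Put $c(x)=\sum_\rho x_\rho c_\rho$ and $\tau(x)=\sum_\rho x_\rho\tau_\rho$. When $\tau(x)>0$, its *ratio* is $c(x)/\tau(x)$. It is *balanced* if, for every $l$, the total weight of the rules of type $l$ equals $\sum_\rho x_\rho q_\rho(l)$.

We also use a fictitious length $0$, with $T(0)=0$ and $p(\cdot,0)=1$. It needs no predictor and is not counted among the $k$ lengths.

**Lemma 1.** *For every nonempty $\mathcal L$:*

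*(a) $\bar p(\mathcal L)$ is the largest $\beta\in[0,1]$ for which $u\le\mathcal T_\beta u$ has a solution.*

*(b) $\bar p(\mathcal L)$ is the infimum of the ratios of balanced flows on $\mathcal L$. Allowing length $0$ does not change this infimum.*

*Proof.* See Appendix A.

### B. Merging Lengths with Similar Transmission Times

Let $\mathcal C_1,\ldots,\mathcal C_n$ be disjoint classes of positive lengths. Suppose that the means within each class differ by a factor of at most $\lambda$, and put $\mathcal C_0=\{0\}$. A flow with types and successors in these classes is *class-balanced* if the balance equations hold after summation over each class.

Such a flow may also contain *launches*. A launch is a composite rule of type $0$. It immediately sends some length $l$, which need not belong to any class, and then applies a rule of type $l$. Its cost and duration are the sums over these two steps, and its successor is that of the second step.

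**Lemma 2.** *Suppose that the transmission times are ordered.*

*(a) Replacing every successor by a fixed representative of its class increases the ratio of a flow by at most $\lambda-1$.*

*(b) If a class-balanced flow has ratio $\beta$, then $\bar p_{n+1}\le\beta+\lambda-1$. If it has no launches, then $\bar p_n\le\beta+\lambda-1$.*

*Proof.* See Appendix B.

## IV. Learning and Communications Co-design: Few Feature Lengths

### A. A Prescribed Set of Feature Lengths

Recall the index of [1]:
$$
\gamma_l(\delta,d)=\inf_{\tau\ge1}\frac1\tau\sum_{j=0}^{\tau-1}\mathbb E\,p(\delta+j+T(l),d).
$$

**Theorem 1.** *Let $\beta=\bar p(\mathcal L)$, and suppose that $\liminf_{\delta\to\infty}p(\delta,l)>\beta$ for all $l\in\mathcal L$. Then $u=\mathcal T_\beta u$ has a solution, and the following policy is optimal in $\Pi_{\mathcal L}$. After a delivery in state $(\delta,d)$, choose a length $l$ attaining (1) and a position attaining (2). Send after the least $z\ge0$ for which $\gamma_l(\delta+z,d)\ge\beta$.*

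The proof is in Appendix C. The threshold structure is due to [1]. Theorem 1 expresses it with $|\mathcal L|$ prices in place of a value function over all AoI values. The remaining question is how small $\mathcal L$ can be.

### B. Selecting $k$ Feature Lengths

The following is our main result. It does not need the tail condition of Theorem 1.

**Theorem 2.** *Let $0\le p\le1$ and $k\ge1$.*

*(a) For arbitrary transmission times of finite mean,*
$$1-\bar p_1\ge\tfrac12(1-\bar p_{\rm opt}).$$

*(b) If the transmission times are ordered, then*
$$\bar p_k-\bar p_{\rm opt}\le\kappa^{1/k}-1.$$

*(c) If they are ordered and $p$ is AoI-monotonic, then*
$$\bar p_k-\bar p_{\rm opt}\le\frac{5}{2\sqrt k}.$$

*(d) If they are deterministic, then*
$$\bar p_k-\bar p_{\rm opt}\le\frac{1-\bar p_{\rm opt}}{k+1}\qquad\text{and}\qquad \bar p_1\le\sqrt{\bar p_{\rm opt}}.$$

The proof is in Appendix D. Parts (a) and (b) together give a loss of $O(\min\{1,(\ln\kappa)/k\})$. Part (d) covers the transmission times $\lceil\alpha l\rceil$ used in the experiments of [1].

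Part (c) confines a policy to a bounded window of time scales. The obstacle is that a short feature may be what keeps the receiver accurate while a much longer one is in transit. AoI-monotonicity lets us recreate that situation cheaply with a launch. Lemma 2 then shows that a single launching length suffices.

### C. Optimality of the Rates

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that the following instances exist for every $k\ge1$. In each of them, the transmission times are ordered, $0\le p\le1$, and $p$ is non-increasing in the feature length.*

*(a) For every $\eta>0$, an AoI-monotonic instance with deterministic times and*
$$0<1-\bar p_1\le(\tfrac12+\eta)(1-\bar p_{\rm opt}).$$

*(b) For every $K\ge C_0k^4$, an instance with $\kappa\le K$ and*
$$\bar p_k-\bar p_{\rm opt}\ge c_0\min\{1,(\ln K)/k\}.$$

*(c) An AoI-monotonic instance with $\bar p_k-\bar p_{\rm opt}\ge1/(600\sqrt k)$.*

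*(d) An AoI-monotonic instance with deterministic times and $\bar p_k-\bar p_{\rm opt}\ge1/(32k)$.*

The proof is in Appendix E. In the worst case, accuracy $\varepsilon$ thus requires $\Theta(1/\varepsilon)$ predictors under deterministic delay, and $\Theta(1/\varepsilon^2)$ under ordered random delay with AoI-monotonic errors. When random delay and non-monotonic aging occur together, no fixed number of predictors guarantees a loss below $c_0$.

### D. Computing the Co-design

**Theorem 4.** *Suppose that $B\le A$, that $T(l)\le A$ for all $l$, and that $p(\delta,l)=1$ for $\delta\ge A$. Let the errors and probabilities be rational with a common $w$-bit denominator.*

*(a) If the transmission times are ordered, a policy with at most $k$ lengths and error at most $\bar p_{\rm opt}+2(\kappa^{1/k}-1)$ can be computed in $AB\cdot\mathrm{poly}(k,w,\log A)$ bit operations.*

*(b) Without the ordering assumption, an exactly optimal policy can be computed in $A\cdot\mathrm{poly}(B,w,\log A)$ bit operations.*

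The algorithm and its proof are in Appendix F. Since $\kappa\le A$, accuracy $\varepsilon$ costs $AB\cdot\mathrm{poly}(1/\varepsilon,w,\log A)$ in total. For comparison, the bound in [1] for a single policy improvement step is $O(\max\{AB^3,A^2B\})$.

### E. Markovian Two-way Delay

In the model of [4], an irreducible Markov chain $\sigma_i$ with $N$ states determines the laws of the $i$-th forward and feedback delays. The scheduler waits for each acknowledgment, which reveals $\sigma_i$.

**Corollary 1.** *In that model, let $0\le p\le1$ and let all delays have finite means. Suppose that in each state the forward delays are ordered, with a ratio of means at most $\kappa$. Then $\bar p_{Nk}-\bar p_{\rm opt}\le\kappa^{1/k}-1$.*

The proof is in Appendix G.

## V. Conclusion

For a single source with bounded error, we determined the worst-case order of the loss from using $k$ feature lengths in three regimes. The answer depends both on the randomness of the delay and on the monotonicity of aging. The best constants remain open, as do the rates for random transmission times that are not ordered.

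## Appendix A: Proof of Lemma 1

Let $\beta^*$ be the infimum of the ratios of balanced flows on $\mathcal L$.

**Flows give policies.** Take a balanced flow on $\mathcal L\cup\{0\}$. Whenever a length is selected, draw a rule of that type with probability proportional to its weight. The types form a Markov chain, and the flow gives an invariant measure for it. Some recurrent class therefore has positive duration and no larger ratio.

Start in that class. By the ergodic theorem and bounded convergence, the average error equals its ratio. A real scheduler skips the features of length $0$. The receiver then keeps its previous feature, whose error is at most $1$. If the class is $\{0\}$, its ratio is $1$ and there is nothing to prove. Hence $\bar p(\mathcal L)$ is at most the ratio of the flow.

**Prices give lower bounds.** Suppose that $u\le\mathcal T_\beta u$, and fix a policy and a horizon $n$. No information arrives during a wait, so each decision can be regarded as made at the preceding delivery. Cut all waits short at time $n$, which leaves the first $n$ slots unchanged.

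Let $R_i$ be the sum of $p-\beta$ over $[D_i,D_{i+1})$, and put $V_i=V(\Delta(D_i),l_i)$. Conditionally on the history at $D_i$,
$$\mathbb E[R_i+V_{i+1}]\ge\mathbb E[R_i+u_{l_{i+1}}]\ge V_i.$$
Moreover, $V_i\le\max_l(m_l+u_l)$ and $\mathbb EV_i\ge\min_lu_l$. Optional stopping at $\nu=\min\{i\ge1:D_i\ge n\}\le n$ gives
$$\mathbb E\sum_{1\le i<\nu}R_i\ge-O(1).$$
The intervals $[D_1,D_\nu)$ and $[0,n)$ differ in at most $\min\{D_1,n\}+\max_{i\le n,\,l}T_i(l)$ slots. This quantity has expectation $o(n)$, because $D_1$ is finite and the transmission times are integrable. Thus $\bar p(\mathcal L)\ge\beta$.

**There is no duality gap.** Let $Y=\{y\in\mathbb R^{\mathcal L}:\sum_ly_l=0\}$, and write $l(\rho)$ for the type of $\rho$. For $y\in Y$, define
$$
\Psi(y)=\inf\Big\{c(x)-\beta^*\tau(x):\ \sum_\rho x_\rho(\mathbf e_{l(\rho)}-q_\rho)=y\Big\}.
$$
Choose one rule of each type with a uniformly random successor. Their transition matrix is irreducible. Their vectors $\mathbf e_{l(\rho)}-q_\rho$ therefore span $Y$ and have a strictly positive combination equal to zero. Consequently, every $y\in Y$ is feasible.

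A flow for $y$ plus a fixed flow for $-y$ is balanced, so $\Psi(y)>-\infty$. Thus $\Psi$ is finite and sublinear. The Hahn–Banach theorem gives $u$ with $u\cdot y\le\Psi(y)$ on $Y$. In particular, every rule satisfies
$$u_{l(\rho)}\le c_\rho-\beta^*\tau_\rho+q_\rho\cdot u.$$
Minimize over the rules with waits at most $z_0$, and let $z_0\to\infty$. Monotone convergence gives $u\le\mathcal T_{\beta^*}u$. Together with the first two steps, this proves both parts. ∎

## Appendix B: Proof of Lemma 2

**Part (a).** Let $\beta$ be the ratio of the flow. If $l$ is replaced by $\hat l$, the monotone coupling gives
$$\mathbb E|T(l)-T(\hat l)|=|m_l-m_{\hat l}|\le(\lambda-1)m_{\hat l}.$$
We have $|p-\beta|\le1$, and each new holding time includes the transmission of the new successor. The new flow $x'$ therefore satisfies $c(x')-\beta\tau(x')\le(\lambda-1)\tau(x')$.

**Part (b).** Minimize $c(x)$ over the class-balanced flows with $\tau(x)=1$ that use only the given rules and launches. Take a basic optimal solution of this finite linear program.

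Suppose that the types in its support meet exactly $r$ classes. By balance, all successors lie in those classes. Their $r$ balance equations sum to zero, so together with $\tau(x)=1$ they have rank at most $r$. The support columns are linearly independent. Hence there is exactly one rule or launch for each of the $r$ classes.

Redirect every successor to the type of the rule retained for its class. The flow becomes balanced, and by part (a) its ratio is at most $\beta+\lambda-1$. It contains at most one launch, because all launches have type $0$. Splitting that launch into its two steps preserves balance and adds at most one length. Lemma 1(b) completes the proof. ∎

## Appendix C: Proof of Theorem 1

Choose $\eta>0$ and $z_0$ such that $p(\delta,l)\ge\beta+\eta$ for $\delta\ge z_0$ and $l\in\mathcal L$. For every parameter in $[\beta,\beta+\eta]$, the infimum in (1) is attained with $z\le z_0$.

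Put $R=z_0+\max_lm_l$. The map $\mathcal T_\beta$ is continuous and monotone, commutes with the addition of constants, and satisfies $|(\mathcal T_\beta u)_l-\min u|\le R$. Brouwer's theorem, applied to $u\mapsto\mathcal T_\beta u-\min u$ on $[-R,R]^{\mathcal L}$, gives $u$ and a scalar $\theta$ with $\mathcal T_\beta u=u+\theta$.

By Lemma 1(a), some $u'$ satisfies $u'\le\mathcal T_\beta u'$. Then $u'\le u+\theta+\max(u'-u)$, so $\theta\ge0$. If $\theta>0$, then
$$\mathcal T_{\beta'}u\ge u+\theta-R(\beta'-\beta)\ge u$$
for some $\beta'>\beta$, contradicting Lemma 1(a). Hence $\theta=0$.

The minimizing rules satisfy $c_\rho-\beta\tau_\rho=u_{l(\rho)}-q_\rho\cdot u$. Every recurrent class of their chain therefore has ratio $\beta$, and the policy is optimal.

Finally, $\gamma_l(\delta+z,d)\ge\beta$ says exactly that no wait longer than $z$ is strictly better in (1). The least such $z$ is the least minimizer. ∎

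## Appendix D: Proof of Theorem 2

Fix a balanced flow $x$ on $\{1,\ldots,B\}$ with $\tau(x)=1$ and $c(x)=\beta$. By Lemma 1(b), it suffices to prove the bounds with $\beta$ in place of $\bar p_{\rm opt}$. Balance gives
$$
M:=\sum_\rho x_\rho m_{l(\rho)}=\sum_{\rho,l'}x_\rho q_\rho(l')m_{l'}\le1. \tag{3}
$$

**Part (a).** Modify each rule of type $l$ so that it waits for a simulated copy of its whole holding time and then sends length $l$ again. This rule alone is a balanced flow with one length. Its duration is $\tau_\rho+m_l$, and its cost is at most $c_\rho+m_l$. Averaging with the weights $x_\rho$ gives
$$\bar p_1\le\frac{\beta+M}{1+M}\le\frac{\beta+1}{2}.$$

**Part (b).** Divide $[m_1,m_B]$ into $k$ intervals with endpoint ratio $\kappa^{1/k}$, and apply Lemma 2(b).

**Part (c).** For $k\le25$, the claim follows from part (a). Let $k\ge26$ and $W=\sqrt{k-1}$. For $a>0$, call a length *low* if $m_l<a$, *inside* if $a\le m_l<ae^W$, and *high* otherwise. Build a flow $x^a$ as follows.

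1. Keep each rule of inside type with its weight. If its successor is inside, change nothing. If its successor is low, wait for a simulated copy of the whole holding time and then move to length $0$. If its successor is high, move to length $0$ immediately.

2. For each rule $\rho$ of high type and each inside $l'$, give weight $x_\rho q_\rho(l')$ to the rule of type $0$ that sends $l'$ immediately.

3. For each rule $\rho$ of low type $l$ and each inside $l'$, give weight $x_\rho q_\rho(l')$ to the following launch. Send length $l$ from position $0$. Independently draw $(\Delta,Z)$ from its law under $\rho$, conditioned on $L=l'$. After the delivery, wait $Z$ slots and send $l'$.

Every inside length has the same inflow and outflow as under $x$. Total inflow equals total outflow, so length $0$ is balanced as well.

Consider a launch in item 3, and let $T''$ be the age at which its first feature arrives. By AoI-monotonicity and $0\le p\le1$,
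$$
\sum_{t<H}p(T''+t,l)\le\sum_{t<H}p(T''+\Delta+t,l)\le T''+\sum_{t<H}p(\Delta+t,l).
$$
Including its first transmission, the launch costs at most $2m_l$ more than the conditioned rule, and it lasts at least as long.

Thus $x^a$ reproduces every transition $l\to l'$ of $x$ for which $\max\{m_l,m_{l'}\}\in[a,ae^W)$. Under the measure $da/a$, each transition is reproduced on a set of measure exactly $W$.

There are two additional costs. Item 2 adds $m_{l'}$, and does so only when $m_{l'}<ae^W\le m_l$. Item 3 adds at most $2m_l$, and does so only when $m_l<a\le m_{l'}$. Their integrals are at most
$$
m_{l'}\ln^+\frac{m_l}{m_{l'}}\le\frac{m_l}{e}
\qquad\text{and}\qquad
2m_l\ln^+\frac{m_{l'}}{m_l}\le\frac{2m_{l'}}{e}.
$$
By (3),
$$
\int_0^\infty c(x^a)\frac{da}{a}\le W\beta+\frac3e,\qquad
\int_0^\infty\tau(x^a)\frac{da}{a}\ge W.
$$
Some $x^a$ therefore has positive duration and ratio at most $\beta+3/(eW)$.

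Divide its window into $k-1$ classes with $\lambda=e^{W/(k-1)}=e^{1/W}$. Since $W\ge5$, Lemma 2(b) gives
$$
\bar p_k-\beta\le\frac3{eW}+e^{1/W}-1\le\frac{2.22}{W}\le\frac5{2\sqrt k}.
$$

**Part (d).** The delivery age of a rule is now constant, so conditioning a rule on its successor gives another rule. After this splitting, $x$ is a circulation, and it decomposes into simple cycles. One cycle has total cost $c$ and duration $\tau$ with $c/\tau\le\beta$. Let $M'\le\tau$ be the sum of its transmission times.

From each starting point on this cycle, take $k$ consecutive rules, wrapping around if necessary. Make the last rule wait for its whole holding time and then send the type of the first. This gives a balanced flow with at most $k$ lengths. Over all starting points, the costs sum to at most $kc+M'$ and the durations sum to $k\tau+M'$. Hence $\bar p_k\le(k\beta+1)/(k+1)$.

For the second inequality, put $\theta=\bar p_1$. Suppose that a feature with transmission time $m$ is held for $H$ slots at total error $C$. Sending its length and position periodically, with period $\max\{H,m\}$, shows that
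$$\theta\max\{H,m\}\le C+(m-H)^+.$$
If $H\ge m$, then $C\ge\theta H$. Otherwise, $C\ge\theta C\ge\theta H-\theta(1-\theta)m$. The latter lower bound thus holds in both cases. Averaging it over $x$ and using (3) gives $\beta\ge\theta-\theta(1-\theta)=\theta^2$. ∎

## Appendix E: Proof of Theorem 3

In each construction, the ordering of the transmission times and the stated monotonicity properties follow directly from the definitions.

### Part (a)

Let $B=2$, $T(1)=1$, and $T(2)=n$. For $\delta\le n$, put $p(\delta,1)=1-1/n$ and $p(\delta,2)=0$. For $\delta>n$, let both errors equal $1$.

A feature of length $2$ gives one error-free slot and takes $n$ slots to send. Hence $1-\bar p_1=1/n$. Alternating the two lengths from position $0$ without waiting gives $1-\bar p_{\rm opt}\ge2/(n+1)$. Take $n$ large.

### Part (b)

**The instance.** Let $1\le J\le k$ and $n=C_1k$, where $C_1$ is a large absolute integer. The constants in $O(\cdot)$ below do not depend on $C_1$. Put $a_j=64^jn^3$ and $B=4a_J$. Let
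$$\mathbb P(\xi=x)=\frac{n}{Jx^2},\qquad a_0\le x<a_J,$$
with the remaining mass at $0$. Then
$$\omega:=\mathbb P(\xi>0)\le\frac2{Jn^2},\qquad \mu:=\mathbb E\xi\le6n.$$
Set $T(1)=1$, and $T(l)=l+\xi$ for $l\ge2$. Thus $\kappa\le8\cdot64^Jn^3$. Define the errors as follows.

- For $\delta\le B$, the error is $0$ if $\delta<\min\{\lfloor3l/2\rfloor,B-a_J\}$, and is $1/64$ otherwise.
- For $\delta=B+x$ with $x\ge1$, the error is $0$ if $x\in[2a_j,a_{j+1})$ for some $0\le j<J$, and is $1$ otherwise.

Fix a set of at most $k$ lengths, and add length $1$ to obtain $\mathcal L$. This cannot increase its optimal error. We will find $\beta\ge1/(64\cdot257)$ such that $\bar p(\mathcal L)\ge\beta$ and $\bar p_{\rm opt}\le\beta(1-\Omega(J/k))$.

**Choice of $\beta$.** Write $\beta=1/(64(1+\alpha))$ with $\alpha\in[2,256]$. We measure $p-\beta$, $u$, and $V$ in units of $\beta$. A slot of error $0$ then costs $-1$, and a slot of error $1/64$ costs $\alpha$.

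Let $F_x(H)$ be the cost of the $H$ ages starting at $B+x$. For $x\in[a_j,a_{j+1})$, define
$$r(x)=a_{j+1}-x,\qquad v(x)=\big(r(x)-F_x(r(x))\big)^+.$$
If $B+x$ is error-free, then $v(x)=2r(x)$, and we put $v_{\mathcal L}(x)=v(x)-\operatorname{dist}(r(x),\mathcal L)$. Otherwise, put $v_{\mathcal L}(x)=v(x)$. Both functions are zero outside $[a_0,a_J)$.

Since $1\in\mathcal L$, we have $v_{\mathcal L}(x)\ge r(x)$ at error-free ages. Also, $0\le v_{\mathcal L}(x)\le v(x)\le128x$. Summing over $x\in[2a_j,4a_j)$, where $r(x)\ge60a_j$, gives
$$15n\le\mathbb Ev_{\mathcal L}(\xi)\le128\mu.$$
By continuity, some $\alpha\in[2,256]$ satisfies $(1-\omega)\alpha\mu=\mathbb Ev_{\mathcal L}(\xi)$. Fix it, and put $h=\alpha\mu$. Then
$$h=\mathbb Ev_{\mathcal L}(\xi)+\omega h. \tag{4}$$

**Lower bound for $\mathcal L$.** Take $u_1=0$, and $u_l=-l-h$ for $l\ge2$. Call an age *spent* if it has error $1/64$, or if it equals $B+x$ with $1\le x<a_0$ or $x\in\{a_0,\ldots,a_J\}$.

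Each block $[a_j,a_{j+1})$ has $63a_j$ slots and begins with $a_j$ slots of error $1$. Any $H$ consecutive ages starting at a spent age therefore have average error at least $1/64$, and so cost at least $\alpha H$. This yields three bounds.

1. At a spent age, $V\ge0$, because $\alpha(l+\mu)-l-h\ge0$.

2. Suppose that $r$ error-free slots remain before a spent age. Choosing length $l$ gives $H\ge l$, so the cost plus the price is at least
$$-r+2(l-r)^+-l-h=-2r-h+|l-r|.$$
Hence $V\ge-2r-h+\operatorname{dist}(r,\mathcal L)$.

3. At age $B+x$ with $a_j\le x<2a_j$, we have $F_x(H)+u_l\ge F_x(H)-H-h$. The function $F_x(H)-H$ first rises from zero, then falls until $H=r(x)$, and never later drops below its value there. Hence $V\ge-v(x)-h$.

Put $g(x)=(v_{\mathcal L}(x)+h)\mathbf 1\{a_0\le x<a_J\}$. These bounds give $V(B+x,l)\ge-g(x)$ for $1\le x<a_J$. The probabilities of $\xi$ are non-increasing on $[a_0,\infty)$. By (4), every integer $d\ge0$ therefore satisfies
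$$\mathbb Eg(\xi-d)\le\mathbb Eg(\xi)=h.$$

We now verify $u\le\mathcal T_\beta u$.

- Length $1$ always arrives at a spent age, so $V\ge0=u_1$.
- If $l\ge2$ and $b+l\le B-a_J$, the delivery age lies in $[l,B]$. At most $l/2$ error-free slots precede a spent age, so $V\ge-l-h$.
- If $l\ge2$ and $b+l>B-a_J$, the delivery age is $B+\xi-d$ with $d=B-l-b\ge0$. It is spent whenever it is at most $B$. Hence $\mathbb EV\ge-h\ge u_l$.

Lemma 1(a) gives $\bar p(\mathcal L)\ge\beta$.

**A better unrestricted policy.** The following policy never waits. A cycle starts when a feature of length $1$ arrives at age $1$. Send length $2$ from position $B-2$. This has expected cost $\alpha(2+\mu)$, and the feature arrives at age $B+\xi$.

If $v(\xi)=0$, send length $1$ from position $0$. Otherwise, put $r=r(\xi)$ and send the lengths
$$r,\ \lfloor r/2\rfloor,\ \lfloor r/4\rfloor,\ \ldots,\ 1$$
from position $0$. In either case, a new cycle then starts.

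If each of these transmissions took exactly as many slots as its length, their total cost would be
$$F_\xi(r)-\sum_{i\ge1}\lfloor r/2^i\rfloor\le-v(\xi)+\log_2B.$$
An extra delay $\xi'$ lengthens one holding interval and shifts the next, so it changes the cost by $O(\xi')$. All these corrections, including the term $\log_2B$, contribute $O(\omega n\log B)=O(1)$ per cycle in expectation.

By (4) and $\omega h=O(1)$, the expected cost of a cycle is at most
$$-\mathbb E[v(\xi)-v_{\mathcal L}(\xi)]+O(1). \tag{5}$$
Its expected duration is $O(n)$, since $r(x)\le64x$.

Let $I_j$ be the set of integers in $(a_{j+1}/4,a_{j+1}/2]$, and put $k_j=|I_j\cap\mathcal L|$. These sets are disjoint. Removing $\mathcal L$ from $I_j$ leaves at most $k_j+1$ runs, of total size at least $a_{j+1}/8$. A run of size $s$ contributes at least $s^2/4$ to the sum of the distances to $\mathcal L$. By the Cauchy–Schwarz inequality,
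$$\sum_{r\in I_j}\operatorname{dist}(r,\mathcal L)\ge\frac{a_{j+1}^2}{256(k_j+1)}.$$
Each $r\in I_j$ equals $r(x)$ at an error-free offset $x\in[a_j,a_{j+1})$, whose probability is at least $n/(Ja_{j+1}^2)$. Therefore
$$
\mathbb E[v(\xi)-v_{\mathcal L}(\xi)]\ge\frac n{256J}\sum_{j<J}\frac1{k_j+1}\ge\frac{nJ}{256(k+1+J)}\ge\frac{nJ}{768k}.
$$
For large $C_1$, this is at least twice the $O(1)$ term in (5). The renewal reward theorem gives $\bar p_{\rm opt}\le\beta(1-\Omega(J/k))$.

The instance does not depend on $\mathcal L$, so $\bar p_k-\bar p_{\rm opt}=\Omega(J/k)$. Finally, choose
$$J=\min\{k,\lfloor\log_{64}(K/(8n^3))\rfloor\}.$$
If $K\ge C_0k^4$ and $C_0$ is large, then $\kappa\le K$, $J\ge1$, and $J\ge\min\{k,\frac14\log_{64}K\}$.

### Part (c)

Label the lengths, in increasing order, by $s\in\{n,\ldots,N\}$, where $n=2k$. Let $T_s=4s$ with probability $1/2$, and otherwise let it be uniform on $\{1,\ldots,4s-1\}$. Put
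$$p(\delta,s)=\mathbf 1\{\delta\ge7s\},\qquad Y_s=\frac{7s-T_s}{4}.$$
Then $\mathbb ET_s=3s$, $\mathbb EY_s=s$, and $3s/4\le Y_s<7s/4$.

**The unrestricted optimum tends to zero.** Use position $0$, never wait, and follow label $s$ by
$$s'=\min\{N,\max\{n,\lceil Y_s\rceil\}\}.$$
Each holding interval has error at most $4(s'-Y_s)^+\le4n$. Let $\nu$ be a stationary law of this chain, and let $\bar s$ be its mean. Lemma 1(b) gives $\bar p_{\rm opt}\le4n/(3\bar s)$.

For $y\le N$, consider the drift of $\min\{s,y\}$. If $s\le y/2$, the drift is at least $\mathbb E(\lceil Y_s\rceil-Y_s)\ge1/12$, because $Y_s$ is non-integral with probability at least $1/3$. If $s\ge2y$, the drift is zero. In between, it is at least $-y\ge-2s$. Stationarity gives
$$\nu(s\le y/2)\le24\,\mathbb E_\nu\big[s\,\mathbf 1\{y/2<s<2y\}\big].$$
For $y\ge4\bar s$, the left side is at least $1/2$. Summing over the powers of $4$ in $[4\bar s,N]$ yields
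$$48\bar s\ge\log_4\frac N{4\bar s}-1.$$
Hence $\bar s\to\infty$ and $\bar p_{\rm opt}\to0$ as $N\to\infty$.

**Lower bound for $k$ lengths.** Let $\mathcal L$ contain at most $k$ labels. Put
$$
\beta=\frac1{512\sqrt k},\qquad \psi(y)=-y+\frac1{2k}\sum_{s'\in\mathcal L}|y-s'|,\qquad u_s=\psi(s).
$$
All slopes of $\psi$ lie in $[-3/2,-1/2]$.

In state $(\delta,s)$, put $y=(7s-\delta)^+/4$. The sum of $p-\beta$ over $H$ slots is
$$(H-4y)^+-\beta H\ge(1-\beta)(H-4y)^+-4\beta y.$$
If the successor is $s'$, then $H\ge4s'$ with probability at least $1/2$. The expectation of this sum is therefore at least $\frac74(s'-y)^+-4\beta y$. The slope bounds now give
$$V(\delta,s)\ge G(y):=\psi(y)+\tfrac14\operatorname{dist}(y,\mathcal L)-4\beta y.$$
The function $G$ is decreasing, and a positive position can only reduce $y$. Thus $(\mathcal T_\beta u)_s\ge\mathbb EG(Y_s)$.

Fix $s\in\mathcal L$, and let $r=|\mathcal L\cap[s,3s/2]|\ge1$. By Jensen's inequality, $\mathbb E|Y_s-s'|\ge|s-s'|$ for every $s'$. For $s'\in[s,3s/2]$, the difference is
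$$2\,\mathbb E(Y_s-s')^+\ge\tfrac12\mathbb E(s-T_s)^+=\frac{s(s-1)}{8(4s-1)}\ge\frac s{64}.$$
Hence $\mathbb E\psi(Y_s)-\psi(s)\ge rs/(128k)$.

The interval $[s,3s/2]$ contains $2s+1$ multiples of $1/4$, and $Y_s$ takes each of them with probability at least $1/(8s)$. Those within distance $s/(16r)$ of $\mathcal L$ lie in at most $r+1$ intervals of total length at most $s/8$. There are at most $s/2+r+1\le s+1$ such points. It follows that $\mathbb E\operatorname{dist}(Y_s,\mathcal L)\ge s/(128r)$.

Combining these estimates and using the arithmetic–geometric mean inequality,
$$
(\mathcal T_\beta u)_s-u_s\ge s\Big(\frac r{128k}+\frac1{512r}-4\beta\Big)\ge0.
$$
Lemma 1(a) gives $\bar p_k\ge1/(512\sqrt k)$ for every $N$. Take $N$ large.

### Part (d)

Let $n=8k$ and $B=n+1$. Length $1$ has transmission time $1$. Its error is $1/8$ for $\delta\le2n$ and $1$ afterwards. The other lengths have transmission times $s=n+1,\ldots,2n$ and errors $\mathbf 1\{\delta\ge2s-1\}$.

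Send length $1$, then the lengths with times $2n,2n-1,\ldots,n+1$, and repeat, always from position $0$. Hold the feature with time $s\ge n+1$ for $s-1$ slots, all of which are error-free. Hold length $1$ for $2n$ slots. A cycle has error $n/4$ and duration at least $n^2$, so $\bar p_{\rm opt}\le1/(4n)$.

By the decomposition in Appendix D, it remains to bound the ratio of a simple cycle with at most $k$ lengths.

- If it omits length $1$, its duration is at least $\sum s$ and it has at most $\sum(s-1)$ error-free slots. Its ratio is at least $1/(2n)$.
- If it uses only length $1$, its ratio is at least $1/8$.
- Otherwise, length $1$ is held for at least $n$ slots, and at most $2n(k-1)$ slots are error-free. Every other slot has error at least $1/8$. The ratio is at least $1/(16k)=1/(2n)$.

Therefore $\bar p_k-\bar p_{\rm opt}\ge1/(4n)=1/(32k)$. ∎

## Appendix F: Proof of Theorem 4

For part (a), form at most $k$ classes with $\lambda=\kappa^{1/k}$, and choose one reference length in each. Let $\mathcal R$ be the finite set of deterministic rules that have only reference lengths as successors and never wait beyond age $A$. Their types are unrestricted. Write $j(\rho)$ for the class of the type of $\rho$. The algorithm solves
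$$
\max_{\beta,u}\ \beta\quad\text{subject to}\quad
u_{j(\rho)}\le c_\rho-\beta\tau_\rho+\sum_jq_\rho(\mathcal C_j)u_j,\qquad\rho\in\mathcal R, \tag{6}
$$
and applies the construction of Lemma 2(b) to an optimal dual solution.

**Accuracy.** The dual of (6) minimizes the ratio of a class-balanced flow on $\mathcal R$, so its value $\hat\beta$ lies in $[0,1]$. At $\beta=\hat\beta$, neither randomization nor waiting beyond age $A$ can lower the minimum of the right side of (6). An optimal solution therefore satisfies this inequality for every rule whose successors are reference lengths.

Lemmas 1(b) and 2(a) give $\hat\beta\le\bar p_{\rm opt}+\lambda-1$. The construction of Lemma 2(b) adds at most $\lambda-1$. Running a recurrent class of least ratio gives the required policy.

**Complexity.** We use the following result [10, Section 6.5]. Consider a feasible linear program with a finite optimum, given by a separation oracle whose inequalities have bounded encoding length. An optimal solution, and an optimal dual solution supported on returned inequalities, can be found with a number of operations and oracle calls polynomial in the dimension and that encoding length.

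Program (6) has at most $k+1$ variables, and its coefficients have $O(w+\log A)$ bits. To separate a point $(\beta,u)$, compute for each type $l$ and each reference length $l'$
$$G_{l,l'}(y)=\mathbb E\sum_{t=1}^{y+T(l')-1}\big(p(t,l)-\beta\big),\qquad1\le y\le2A.$$
Each table is one convolution of prefix sums. The least continuation cost from delivery age $\delta$ is
$$
\min_{l'}\Big\{u_{j(l')}+\min_{\delta\le y\le\max\{\delta,A\}}G_{l,l'}(y)\Big\}-\sum_{t=1}^{\delta-1}\big(p(t,l)-\beta\big),
$$
where $j(l')$ is the class of $l'$. Running minima evaluate this for all $\delta\le2A$. One further convolution takes its expectation for every position $b$.

This identifies a most violated rule, whose coefficients follow from the same tables. Exact convolution by fast integer multiplication takes nearly linear time. Each oracle call thus costs $AB\cdot\mathrm{poly}(k,w,\log A)$, which proves part (a).

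For part (b), use the $B$ singleton classes. No successor is redirected, so no ordering is needed and no accuracy is lost. ∎

## Appendix G: Proof of Corollary 1

Give feature $i$ the type $(l_i,\sigma_{i-1})$. A rule fixes a position and maps $\sigma_i$ and the age at acknowledgment to $(Z,L)$. Its successor type is $(L,\sigma_i)$. Its holding time is $F_i+Z+T_{i+1}(L)$, where $F_i$ is the feedback delay. Index the prices by types. Appendix A then applies with three changes.

1. Every recurrent class of types contains every delay state, because $\sigma_i$ is irreducible and uncontrolled. The class can therefore be entered from any initial state.

2. The value $V_i$ is also conditioned on $(\sigma_i,F_i)$, and is at most $F_i$ plus a constant. The additional boundary terms are $O(\mathbb E\max_{i\le n}F_i)=o(n)$.

3. Uniformly random successor lengths again give an irreducible chain of types, as the duality step requires.

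Given $\sigma_{i-1}$, the forward delays are mixtures with weights that do not depend on the length. They remain ordered, with a ratio of means at most $\kappa$. For each value of $\sigma_{i-1}$, form $k$ classes of types with $\lambda=\kappa^{1/k}$. The proof of Lemma 2, without launches, retains at most one type in each of these $Nk$ classes and loses at most $\lambda-1$. ∎
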